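# Which Regret Rates Can Safety Force? A Classification of Finite Games with Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly plays a finite game against an unknown stochastic opponent, and with high probability its expected cost must lie in a given interval at every round. We ask which growth rates the minimax regret of such a game can have. With one cost, the complete list is $O(1)$, $\Theta(\sqrt T)$, and $\Theta(T^{1/2+1/(2n)})$ for $n=1,2,3,\dots$. Every entry occurs, and $n$ can be computed in polynomial time. With two costs, every rational exponent in $[1/2,1]$ occurs, and further costs add no exponent in this range. The bounds match up to constant factors and assume no strict feasibility. The restriction to integers comes from rounding in a family of polytopes indexed by the Lagrange multiplier.

## 1 Introduction

A learning agent that interacts with people often has to respect a constraint before it knows whom it is facing. Bernasconi et al. [2022] model this by requiring an unknown linear cost to stay in an interval at every round. Their algorithm, BAN-SOLO, plays only strategies that are safe throughout a confidence region. Its $O(\sqrt T)$ regret bound rests on one estimate: a region of radius $\epsilon$ lowers the value of the underlying linear program by $O(\epsilon)$. Their first application is to normal-form games.

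In normal-form games this estimate can fail, because the room that the constraint leaves depends on the opponent (see Appendix E). We therefore ask: *as the payoff and cost matrices vary, which regret rates occur?* For one cost, the rates above $\sqrt T$ turn out to be exactly

$$T,\quad T^{3/4},\quad T^{2/3},\quad T^{5/8},\quad T^{3/5},\quad\dots,\quad T^{\frac12+\frac1{2n}},\quad\dots$$

A second cost fills in all the missing rational exponents.

Earlier work on per-round safety describes the two ends of this list, mostly under the harder bandit feedback. Given a strictly safe strategy, the regret is $\tilde O(\sqrt T)$ times a factor that diverges as its safety margin vanishes [Pacchiano et al., 2024, Hutchinson et al., 2024, Gangrade and Saligrama, 2025]. Zuo and Stradi [2026] give margin-dependent lower bounds for MDPs. At the other end, Sridharan and Yoo [2024] give conditions that force linear regret. Algorithms that dispense with Slater's condition, such as that of Yu et al. [2026], allow violations. None of these results determines the rate of a game whose margin vanishes for some opponents. To our knowledge, the set of possible rates has not been determined before.

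The model for our question is the classification of finite partial monitoring, where the rates are $0$, $\sqrt T$, $T^{2/3}$ and $T$ [Bartók et al., 2014]. Lattimore [2022] obtains other exponents by allowing infinitely many outcomes or changing the benchmark. Those rates are caused by missing feedback. In our games the opponent's action is always observed, so every rate above $\sqrt T$ is caused by safety.

## 2 Preliminaries

This section fixes the model and introduces the quantity that governs its regret.

### 2.1 Finite Games with Costs

The agent has $M$ actions and strategy set $\mathcal X=\Delta^M$. The opponent has $N$ actions. A *game with $d$ costs* consists of a payoff matrix $U\in[-1,1]^{M\times N}$, cost matrices $C_1,\dots,C_d$, and intervals $[\alpha_k,\beta_k]$ with $\alpha_k<\beta_k$. A strategy $x$ is *safe against* $y\in\Delta^N$ if $x^\top C_ky\in[\alpha_k,\beta_k]$ for all $k$. Taking $\alpha_k$ below all entries of $C_k$ gives a one-sided constraint.

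Put $m=2d$, $B_{2k-1}=C_k-\beta_k\mathbf 1\mathbf 1^\top$ and $B_{2k}=\alpha_k\mathbf 1\mathbf 1^\top-C_k$. The strategies certified by a region $W\subseteq\Delta^N$, and their best payoff, are

$$\mathcal X(W)=\{x\in\mathcal X: x^\top B_sy\le0\ \ \forall s\in[m],\ y\in W\},\qquad V_W(y)=\max_{x\in\mathcal X(W)}x^\top Uy .$$

We write $V(y)=V_{\{y\}}(y)$. Like Bernasconi et al. [2022], we assume a safe starting strategy, that is, some $x^0\in\mathcal X(\Delta^N)$. It need not have any margin.

The agent knows the game and the horizon $T$, but not the opponent's strategy $y^\star$. At round $t$ it chooses $x^t$ and then observes an independent draw from $y^\star$. Its regret is $R^T=\sum_{t\le T}\big(V(y^\star)-(x^t)^\top Uy^\star\big)$.

Fix $\delta\in(0,1/(2d+1))$. The *minimax safe regret* $\mathfrak R_T$ is the infimum of the numbers $\rho$ for which some, possibly randomized, algorithm has the following guarantee: for every $y^\star$, with probability at least $1-\delta$, all $x^t$ are safe against $y^\star$ and $R^T\le\rho$.

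### 2.2 Variational Analysis

We use the Hellinger distance $H(y,y')=\|\sqrt y-\sqrt{y'}\|_2$ between nonnegative vectors. On the simplex, $\|y-y'\|_1\le2H(y,y')$, and the closed balls $W(y,\epsilon)\subseteq\Delta^N$ are convex.

**Definition 1.** The *modulus* of a game is
$$\phi(\epsilon)=\sup_{y\in\Delta^N}\big[V(y)-V_{W(y,\epsilon)}(y)\big].$$
Its *sensitivity exponent* $h$ is the largest number in $[0,1]$ such that $\phi(\epsilon)=O(\epsilon^h)$.

We need four standard facts of semialgebraic geometry [Bochnak et al., 1998].

- **(S1)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- **(S2)** A nonnegative semialgebraic function of $\epsilon>0$ either vanishes near $0$ or is $\Theta(\epsilon^a)$ there, for a rational $a$.
- **(S3)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S4)** A semialgebraic set meets all lines in a uniformly bounded number of points and intervals.

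By (S1) and (S2), $h$ exists and is rational, and $\phi(\epsilon)=\Theta(\epsilon^h)$ near $0$ whenever $h<1$.

The next lemma is a case of the "primal worst equals dual best" principle of robust optimization [Beck and Ben-Tal, 2009]. Let each constraint face its own opponent. By linear programming duality,

$$V(y;y^1,\dots,y^m):=\max\{x^\top Uy: x\in\mathcal X,\ x^\top B_sy^s\le0\ \forall s\}=\min_{\lambda\ge0}\max_{i}\Big(Uy-\sum_s\lambda_sB_sy^s\Big)_i. \tag{1}$$

**Lemma 1.** *For nonempty compact convex $W\subseteq\Delta^N$, we have $V_W(y)=\inf_{y^1,\dots,y^m\in W}V(y;y^1,\dots,y^m)$.*

*Proof.* We have $V_W(y)=\max_{x\in\mathcal X}\inf x^\top(Uy-\sum_sB_sw^s)$, where each $w^s$ ranges over the convex cone generated by $W$. Exchange the maximum and the infimum by the minimax theorem, and write $w^s=\lambda_sy^s$. ∎

**Additional Notation.** Constants hidden in $O$, $\Theta$, $\lesssim$ and $\asymp$ depend only on the game and $\delta$, unless stated otherwise. The $e_i$ are coordinate vectors.

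### 2.3 Structure of the paper

Section 3 shows which values $h$ can take with one cost, and how to compute it. Section 4 builds games that realize each admissible value. Section 5 gives an algorithm and a matching lower bound, which convert $h$ into the regret rate $T^{1-h/2}$.

## 3 Rates of Convergence for Linear Programs with One Cost

Semialgebraic geometry only says that $h$ is rational. With one cost, far fewer values are possible.

**Theorem 1.** *If $d=1$, then $h=1-1/n$ for some $n\in\{1,2,3,\dots\}\cup\{\infty\}$.*

**Theorem 2.** *If $d=1$ and the data are rational, then $n$ can be computed in polynomial time.*

### 3.1 Sketch of the Proof of Theorem 1

The full proofs are in Appendix B. An interval first reduces to its two sides, and for one side $h$ is the Hölder exponent of $V$. For $0<h<1$, the argument then has two parts.

**(i) Localize the worst drop of $V$.** Up to constants, it occurs when one coordinate of $y$ moves while the optimal strategy mixes the same two actions. For a fixed multiplier $\lambda$, such pairs $(y,y')$ lie in a polytope $P(\lambda)$. On it, the main term of the drop and $H(y,y')^2$ are comparable to products and quotients of $\lambda$ and nonnegative linear forms. Write the drop as $\lambda^{-A}$ and the distance as $\lambda^{-(A+1-b/2)}$. Then $b\ge0$, and along the worst family
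$$\frac h{1-h}=\frac{A}{1-b/2}.$$

**(ii) Round the exponents.** The vertices of $P(\lambda)$ are rational functions of $\lambda$, so linear forms have integer orders there. Rounding the orders of the convex weights expresses $(A,b)$ as an average of integer pairs, each of which is also worst possible. One of these has $b\in\{0,1\}$, so $h/(1-h)$ is an integer.

## 4 Exploiting Duality to Realize the Exponents

We now show that Theorem 1 is sharp, and that its restriction disappears with two costs.

**Theorem 3.**
*(a) For each integer $n\ge1$, some $(n+1)\times(n+1)$ game with one cost has $h=1-1/n$.*
*(b) For all integers $p,q\ge1$, some game with two costs has $h=p/(p+q)$.*
*All matrix entries can be taken in $\{-1,0,1\}$.*

We specify each action by its payoff and costs as linear functions of $y$. Every cost must be at most $0$. In both constructions the opponent has two actions $+$ and $-$, and $r=y_+-y_-$. The fallback action serves as $x^0$.

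For (a), the opponent has $n-1$ further actions, with probabilities $w_1,\dots,w_{n-1}$, and we put $w_0=1$. Call this game $G_n$.

| Action | Payoff | Cost |
|---|---|---|
| risky | $0$ | $r$ |
| fallback | $-w_{n-1}$ | $0$ |
| hedge $l\in[n-1]$ | $-w_{l-1}$ | $-w_l$ |

When $w_l=\tau^l$, hedging against an error $\epsilon$ in $r$ loses about $\epsilon/\tau$, while the fallback loses $\tau^{n-1}$. The two losses balance at $\epsilon^{1-1/n}$.

For (b), the further actions have probabilities $w_1,\dots,w_p,v_1,\dots,v_q$, and we put $w_0=v_0=1$.

| Action | Payoff | Cost 1 | Cost 2 |
|---|---|---|---|
| risky | $0$ | $r$ | $0$ |
| fallback | $-w_p$ | $0$ | $0$ |
| hedge | $-1$ | $-v_q$ | $0$ |
| swap $l\in[p]$ | $0$ | $-w_l$ | $w_{l-1}$ |
| reverse swap $l\in[q]$ | $0$ | $v_l$ | $-v_{l-1}$ |

Here the ratio $\tau$ of the two multipliers sets the scale, and the competing losses are $\epsilon/\tau^q$ and $\tau^p$. Appendix C proves that no opponent is harder than these balances suggest.

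## 5 Algorithm

The algorithm keeps BAN-SOLO's principle of certifying strategies against a confidence region. It uses Hellinger balls, solves $O(\log T)$ convex programs in total, and does not need to know $h$.

---
**Algorithm 1** Safe play with Hellinger regions

1. Play $x^0$ in round $1$, and set $J=\lfloor\log_2T\rfloor$.
2. **For** $j=0,\dots,J$:
   - Let $\hat y_j$ be the empirical distribution of the first $2^j$ observations.
   - Set $\epsilon_j^2=N2^{-j}\log(N2^{J-j+2}/\delta)$ and $W_j=W(\hat y_j,\epsilon_j)$.
   - In rounds $2^j<t\le\min\{2^{j+1},T\}$, play a maximizer of $x^\top U\hat y_j$ over $\mathcal X(W_j)$.
---

Hellinger moduli are a classical route to minimax rates in estimation [Donoho and Liu, 1991]. The next theorem, proved in Appendix D, is the counterpart for safe play.

**Theorem 4.**
*(a) For every $y^\star$, with probability at least $1-\delta$, Algorithm 1 is safe in all rounds and has $R^T\lesssim T^{1-h/2}$.*
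*(b) If $h<1$, then $\mathfrak R_T\gtrsim T^{1-h/2}$.*
*(c) If $d=1$, then either $\mathfrak R_T=O(1)$ or $\mathfrak R_T=\Omega(\sqrt T)$.*

The classification follows.

**Theorem 5.** *With one cost, $\mathfrak R_T$ is $O(1)$, $\Theta(\sqrt T)$, or $\Theta(T^{1/2+1/(2n)})$ for an integer $n\ge1$, and all these cases occur. With any number of costs, $\mathfrak R_T$ is $O(\sqrt T)$ or $\Theta(T^\gamma)$ for a rational $\gamma\in(1/2,1]$. Every rational $\gamma\in[1/2,1]$ occurs with two costs.*

*Proof.* Combine Theorems 1, 3 and 4. For the two lowest rates, take a vacuous constraint, so that $h=1$. The matrix $U=0$ gives zero regret. The matrix $U=I_2$ gives a nonlinear $V$, hence rate $\sqrt T$ by Step 2 in the proof of Theorem 4(c). Adding a vacuous second cost to this game and to $G_1$ gives $\gamma=1/2$ and $\gamma=1$. ∎

## 6 Conclusions

Per-round safety produces infinitely many regret rates in finite games, even when the opponent's actions are observed. With one cost the exponents above $1/2$ form a discrete sequence, and a game's place in it can be computed efficiently. With two costs they are dense.

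Our constants depend on the game. We have not classified the rates below $\sqrt T$ for several costs, nor the rates under the partial feedback of sequential games.

## A Structure of the Appendix

- Appendix B proves Theorems 1 and 2.
- Appendix C proves Theorem 3.
- Appendix D proves Theorem 4.
- Appendix E applies the results to the guarantee stated for BAN-SOLO.

## B Proofs Omitted from Section 3

Let $d=1$. Superscripts $+$ and $-$ refer to the games that keep only $B_1$ and only $B_2$, respectively.

**Lemma 2.** *There is $\epsilon_0>0$ such that, for every ball $W$ of radius at most $\epsilon_0$, every segment from $\mathcal X^+(W)$ to $\mathcal X^-(W)$ meets $\mathcal X(W)$. Moreover, $h=\min\{h^+,h^-\}$.*

*Proof.* Choose $\epsilon_0$ so that the cost of any fixed strategy varies by less than $\beta_1-\alpha_1$ on $W$. Then the closed sets $\mathcal X^\pm(W)$ cover $\mathcal X$, and the first claim follows from connectedness.

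Consequently $V_W=\min\{V_W^+,V_W^-\}$, while $\max\{V_W^+(y),V_W^-(y)\}=\max_i(Uy)_i$. Hence
$$V_W(y)=V_W^+(y)+V_W^-(y)-\max_i(Uy)_i.$$
The same identity holds for $W=\{y\}$. Subtracting gives $\max\{\phi^+,\phi^-\}\le\phi\le\phi^++\phi^-$ on $(0,\epsilon_0]$. ∎

It therefore suffices to treat a single matrix $B$, and we do so for the rest of this appendix. Write $u_i(y)=(Uy)_i$ and $c_i(y)=(By)_i$. The formula
$$V(y)=\max\{x^\top Uy:x\in\mathcal X,\ x^\top By\le0\}=\min_{\lambda\ge0}\max_i\,[u_i(y)-\lambda c_i(y)]$$
extends $V$ to a positively homogeneous function on $Q=[0,1]^N$.

**Lemma 3.** *The modulus $\phi(\epsilon)$ differs by at most $2\epsilon$ from $\sup\{V(y)-V(y'):y,y'\in\Delta^N,\ H(y,y')\le\epsilon\}$. Moreover, $|V(y)-V(y')|\lesssim H(y,y')^h$ on $Q$.*

*Proof.* The first claim follows from Lemma 1 and $|V(y;y')-V(y')|\le\|y-y'\|_1$. It gives the Hölder bound on the simplex.

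On $Q$, write $y=\mu\bar y$ and $y'=\mu'\bar y'$, with $\bar y,\bar y'\in\Delta^N$ and, by symmetry, $\mu\le\mu'\le N$. Then
$$|V(y)-V(y')|\le\mu|V(\bar y)-V(\bar y')|+(\mu'-\mu),$$
$$H(y,y')^2=(\sqrt{\mu'}-\sqrt\mu)^2+\sqrt{\mu\mu'}\,H(\bar y,\bar y')^2.$$
So the difference is $\lesssim\mu^{1-h/2}H(y,y')^h+H(y,y')\lesssim H(y,y')^h$. ∎

The next lemma uses a standard observation from tropical convexity: taking orders of magnitude turns convex combinations into min-plus combinations [Develin and Yu, 2007].

Let $P(\lambda)$, for $\lambda>0$, be subsets of a fixed cube, defined by finitely many weak linear inequalities whose coefficients are polynomials in $\lambda$. Let $g_1,\dots,g_r$ be fixed linear forms that are nonnegative on every $P(\lambda)$. Call $a\in\mathbb R^r$ *attainable* if, along some sequence $\lambda\to\infty$, there are points of $P(\lambda)$ at which $g_s=\lambda^{-a_s+o(1)}$ for every $s$.

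**Lemma 4 (Rounding).** *If $a$ is attainable, then so is $a^\theta=(\lfloor a_s+\theta\rfloor)_s$ for every $\theta\in[0,1)$. Also, $a=\int_0^1a^\theta\,d\theta$.*

*Proof.* By Cramer's rule, each candidate basis is nonsingular and feasible either for all large $\lambda$ or for no large $\lambda$. Thus, for large $\lambda$, the vertices of $P(\lambda)$ are given by finitely many rational functions $v_\nu(\lambda)$. Each $g_s(v_\nu(\lambda))$ is either $\asymp\lambda^{-o_{s\nu}}$ with $o_{s\nu}$ an integer, or identically zero, in which case we put $o_{s\nu}=\infty$.

Write the points attaining $a$ as convex combinations $\sum_\nu\omega_\nu v_\nu(\lambda)$. Along a subsequence, $-\log\omega_\nu/\log\lambda\to t_\nu\in[0,\infty]$, and $\min_\nu t_\nu=0$. All terms $\omega_\nu g_s(v_\nu)$ are nonnegative, so $a_s=\min_\nu(t_\nu+o_{s\nu})$.

Now use weights proportional to $\lambda^{-\lfloor t_\nu+\theta\rfloor}$, with $\lambda^{-\infty}=0$. Their normalizing sum lies between $1$ and the number of vertices. At the resulting point, $g_s$ has order
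$$\min_\nu\big(\lfloor t_\nu+\theta\rfloor+o_{s\nu}\big)=\lfloor a_s+\theta\rfloor .$$
The integral identity holds coordinate by coordinate. ∎

A *type* is a tuple $(i,j,k,\sigma)$ with $i\ne j$ in $[M]$, $k\in[N]$ and $\sigma=\pm1$. It determines four linear forms in $(y,y')$:
$$\eta=\sigma(y'_k-y_k),\qquad z=y_k+y'_k,$$
$$f=\sigma\big(B_{jk}c_i(y)-B_{ik}c_j(y)\big),\qquad\ell=c_i(y)-c_j(y).$$
Let $P(\lambda)$ consist of the pairs $(y,y')\in Q^2$ such that:

- $y$ and $y'$ agree outside coordinate $k$, and $\eta\ge0$;
- $c_i(y)\ge0\ge c_j(y)$ and $f\ge0$;
- both $i$ and $j$ maximize $l\mapsto u_l(y')-\lambda c_l(y')$.

The four forms are nonnegative on $P(\lambda)$, so Lemma 4 applies. We also have $z\le2$, $f\lesssim\ell$ and $\eta\le2H(y,y')$. If $\eta>0$, then $H(y,y')\asymp\eta/\sqrt z$.

An attainable vector $a=(a_\eta,a_z,a_f,a_\ell)$ therefore has $a_z\ge0$ and $a_f\ge a_\ell$. Define the affine functions
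$$A(a)=a_\eta+a_f-a_\ell-1,\qquad b(a)=a_z+2(a_f-a_\ell)\ge0.$$
Along the attaining sequence,
$$\lambda\eta f/\ell=\lambda^{-A+o(1)},\qquad H(y,y')=\lambda^{-(A+1-b/2)+o(1)}. \tag{2}$$

**Lemma 5.** *Every attainable vector of every type satisfies*
$$(1-h)A\ge h(1-b/2). \tag{3}$$
*If $0<h<1$, some attainable vector satisfies (3) with equality and has $b<2$.*

*Proof.* Take $(y,y')\in P(\lambda)$ with $\ell>0$, and put $x=(c_i(y)e_j-c_j(y)e_i)/\ell\in\mathcal X$. Then $x^\top By=0$ and $x^\top By'=\eta f/\ell$. Feasibility gives $V(y)\ge x^\top Uy$. Since $x$ is supported on maximizers, weak duality gives $V(y')\le x^\top Uy'-\lambda\eta f/\ell$. Hence
$$V(y)-V(y')\ge\lambda\eta f/\ell+x^\top U(y-y'), \tag{4}$$
and the last term has absolute value at most $\eta$. This calculation does not use $f\ge0$. By Lemma 3,
$$\lambda\eta f/\ell\lesssim H(y,y')^h. \tag{5}$$
Together with (2), this proves (3).

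Now let $0<h<1$. Put $D_i=\{y\in Q:V(y)=u_i(y)\}$. Let $D_{ij}$ be the set of $y\in Q$ such that $c_i(y)>0>c_j(y)$ and, for some witness $\lambda\ge0$, both $i$ and $j$ maximize $u_l(y)-\lambda c_l(y)$. On $D_{ij}$, the zero-cost mixture of $i$ and $j$ and the witness have equal primal and dual values, so both are optimal.

These semialgebraic sets cover $Q$. Indeed, take an optimal pair $(x,\lambda)$ at $y$. By complementary slackness, each $l$ in the support of $x$ has $u_l-\lambda c_l=V$. If $\lambda c_l=0$ for one such $l$, then $y\in D_l$. Otherwise $\lambda>0$, so $x^\top By=0$ and the support contains costs of both signs.

By Lemma 3, for every small $\epsilon$ there are two points of the simplex within distance $\epsilon$ between which $V$ drops by $\gtrsim\epsilon^h$. Join them inside $Q$ by changing one coordinate at a time. Each of the $N$ segments has $H$-diameter at most $\epsilon$. By (S4), the path splits into boundedly many points and open segments, each inside one set of the cover.

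Since $V$ is continuous, one of these open segments contains $y,y'$ with $V(y)-V(y')\gtrsim\epsilon^h$. Inside a set $D_i$ the drop would be at most $2\epsilon$, so for small $\epsilon$ the segment lies in some $D_{ij}$. This determines a type. Let $\lambda$ be the witness at $y'$. Then (4) is an equality, so
$$\ell>0,\qquad H(y,y')\le\epsilon,\qquad\lambda\eta f/\ell\ge\kappa_0\epsilon^h \tag{6}$$
for a constant $\kappa_0>0$. In particular $\lambda,\eta,z,f$ are positive and $(y,y')\in P(\lambda)$.

For each type, the set of $\epsilon$ for which (6) has a solution in some $P(\lambda)$ is semialgebraic. So one type works for all small $\epsilon$. Choose $(\lambda,y,y')$ semialgebraically in $\epsilon$, using (S3). By (S2), each of $\lambda,\eta,z,f,\ell$ is comparable to a power of $\epsilon$. Also $\lambda\gtrsim\epsilon^{h-1}\to\infty$, because $\eta f/\ell\lesssim\epsilon$. We thus obtain an attainable vector.

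By (5) and (6), $\lambda\eta f/\ell\asymp H(y,y')^h\asymp\epsilon^h$. Thus (3) is an equality and $A>0$, which forces $b<2$. ∎

Call an attainable vector *critical* if it is integral and $b<2$. Equivalently, it is integral, $a_f=a_\ell$, and $a_z\in\{0,1\}$. Its *index* is the integer
$$1+\frac{A}{1-b/2}=a_\eta+a_z(a_\eta-1).$$

**Proof of Theorem 1.** The cases $h=0$ and $h=1$ correspond to $n=1$ and $n=\infty$. Otherwise take the extremal vector of Lemma 5. By Lemma 4, it is a convex combination, with positive weights, of finitely many integral attainable vectors.

Each of these satisfies the affine inequality (3), and their average satisfies it with equality. So each satisfies it with equality. The average has $b<2$, so one of them is critical. Its index equals $1+h/(1-h)=1/(1-h)$, which is therefore an integer. ∎

To compute $n$, we first decide whether $h=0$.

**Lemma 6.** *We have $h>0$ if and only if $V(y)=V_{\Delta^N}(y)$ for every $y\in\Delta^N$ with $By\ge0$.*

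*Proof.* By Lemma 3 and (S2), $h>0$ exactly when $V$ is continuous on the simplex.

Suppose that $V$ is continuous and $By\ge0$. Fix $y'\in\Delta^N$. For $t\in(0,1]$, any strategy safe against $(1-t)y+ty'$ is safe against $y'$. Letting $t\to0$ gives $V(y)\le V(y;y')$. Lemma 1 now gives $V(y)\le V_{\Delta^N}(y)$. The reverse inequality always holds.

Conversely, $V$ is upper semicontinuous by compactness. Where some $c_i(y)<0$, it is lower semicontinuous, because adding a small weight on action $i$ makes an optimal strategy strictly safe. At every other point, the hypothesis says that $V$ equals its continuous minorant $V_{\Delta^N}$, which again gives lower semicontinuity. ∎

**Proof of Theorem 2.** If $By\ge0$, the safe strategies are those supported on $\{i:c_i(y)=0\}$. So the condition of Lemma 6 says that, for each $i$,
$$\min\{V_{\Delta^N}(y)-u_i(y):\ y\in\Delta^N,\ By\ge0,\ c_i(y)=0\}\ge0,$$
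with $\min\emptyset=\infty$. Dualizing the maximum that defines $V_{\Delta^N}$ makes this a linear program. If one of these $M$ tests fails, output $n=1$.

Assume now that $h>0$. By (3), a critical vector can exist only if $h<1$, and its index is then at least $1/(1-h)>1$. With the proof of Theorem 1, this shows that $n$ is the least index of a critical vector, or $\infty$ if there is none.

For each of the at most $2M^2N$ types, put $P'(\xi)=P(\xi^2)\cap\{\xi f\ge\ell\}$. Discard the type if, for large $\xi$, this polytope is empty or one of $\eta,\ell$ vanishes identically on it. Otherwise there are integers $g,g'$ with
$$\max_{P'(\xi)}\eta\asymp\xi^{-g},\qquad\max_{P'(\xi)}z\asymp\xi^{-g'}.$$
Put $E=\lceil g/2\rceil$ and $Z=\lceil g'/2\rceil$.

Points attaining an integral vector with $a_f=a_\ell$ eventually lie in $P'(\sqrt\lambda)$. So its type is not discarded, and $a_\eta\ge E$, $a_z\ge Z$.

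Conversely, for a retained type, average three vertices of $P'(\xi)$ that maximize $\eta$, $z$ and $\ell$, chosen as rational functions of $\xi$. This gives an attainable vector with $a_\eta=g/2$, $a_z=g'/2$ and $0\le a_f-a_\ell\le1/2$. The nonnegative integer $a_f^\theta-a_\ell^\theta$ has mean at most $1/2$, so it vanishes for some $\theta$. For that $\theta$ we have $a^\theta_\eta\le E$ and $a^\theta_z\le Z$, and both are equalities by the previous paragraph.

The index is increasing in $a_\eta$ and $a_z$ on critical vectors. Therefore
$$n=\min\{E+Z(E-1):\ \text{retained types with }Z\le1\}.$$

It remains to solve these asymptotic linear programs [cf. Jeroslow, 1973]. After clearing denominators, every minor of their data is an integer polynomial in $\xi$ of polynomially bounded degree. Its coefficients have absolute sum at most $2^L$, for a computable $L$ polynomial in the input size.

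For $\xi\ge2^{L+1}$, a nonzero minor of degree $D$ has constant sign and absolute value in $[\xi^D/2,\,2^L\xi^D]$. Feasibility and optimal bases are thus constant in this range. A nonzero optimal value is a ratio of two minors, so it lies within a factor $2^{L+1}$ of the power of $\xi$ that gives its order. Solving each program once, at $\xi=2^{2L+3}$, identifies that power. ∎

## C Proofs Omitted from Section 4

**Proof of Theorem 3(a).** By duality, the loss $\mathcal L=-V\ge0$ is
$$\mathcal L(y)=\max_{\lambda\ge0}\min\{\lambda r,\ \ w_{n-1},\ \ w_{l-1}-\lambda w_l\ (l\in[n-1])\}.$$

Suppose that $\mathcal L(y')>\mathcal L(y)$. Let $\lambda$ be optimal at $y'$, and put $\epsilon=H(y,y')$. All terms of the minimum at $y'$ are positive, so $\lambda>0$ and $w'_l<w'_{l-1}/\lambda$. Hence $\mathcal L(y')\le w'_{n-1}\le\lambda^{1-n}$. Using the same $\lambda$ at $y$, we get
$$\mathcal L(y')-\mathcal L(y)\le\min\{\lambda^{1-n},\,2(1+\lambda)\epsilon\}\lesssim\epsilon^{1-1/n},$$
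where the last step splits at $\lambda=\epsilon^{-1/n}$.

For the reverse bound, take $\tau$ small and $w_l=w'_l=\tau^l$. Divide the remaining mass between $+$ and $-$ so that $r=0$ and $r'=\tau^n$. Then $H(y,y')\asymp\tau^n$ and $\mathcal L(y)=0$. The choice $\lambda=1/(2\tau)$ gives $\mathcal L(y')\ge\tau^{n-1}/2$. Lemma 3 now yields $h=1-1/n$. ∎

**Proof of Theorem 3(b).** Let the first cost face $y'$ and the second face $y''$. By (1), $\mathcal L(y;y',y'')=-V(y;y',y'')\ge0$ equals
$$\max_{\lambda,\mu\ge0}\min\big\{\lambda r',\ \ w_p,\ \ 1-\lambda v'_q,\ \ \mu w''_{l-1}-\lambda w'_l\ (l\in[p]),\ \ \lambda v'_l-\mu v''_{l-1}\ (l\in[q])\big\}.$$
By Lemma 1, $\phi(\epsilon)$ is the supremum of $\Gamma=\mathcal L(y;y',y'')-\mathcal L(y;y,y)$ over $y$ and $y',y''\in W(y,\epsilon)$.

Suppose that $\Gamma>0$, and let $(\lambda,\mu)$ be optimal for $\mathcal L(y;y',y'')$. All terms are then positive. In particular $\lambda v'_1>\mu$, so $t=\mu/\lambda\in[0,1)$. The coordinates of the three points agree up to $O(\epsilon)$. Thus $w_l\le tw_{l-1}+O(\epsilon)$ and $v_l\ge tv_{l-1}-O(\epsilon)$. Iterating gives, for a constant $K>0$,
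$$\Gamma\le w_p\le t^p+K\epsilon,\qquad1/\lambda>v'_q\ge t^q-K\epsilon.$$
Using the same multipliers in $\mathcal L(y;y,y)$ also gives $\Gamma\lesssim\lambda\epsilon$.

If $t^{p+q}\le2K\epsilon$, the first bound gives $\Gamma\lesssim\epsilon^{p/(p+q)}$. Otherwise $t^q>2K\epsilon$, so $\lambda<2t^{-q}\lesssim\epsilon^{-q/(p+q)}$, and the same conclusion follows.

For the reverse bound, take $\tau$ small, and set $w_l=(\tau/2)^l$ and $v_l=(2\tau)^l$ at all three points. Let $r=0$ and $r'=r''=\tau^{p+q}$. Then $y'=y''$, $H(y,y')\asymp\tau^{p+q}$ and $\mathcal L(y;y,y)=0$. With $\lambda=1/(2v_q)$ and $\mu=\tau\lambda$, the five kinds of terms are
$$2^{-q-1}\tau^p,\qquad2^{-p}\tau^p,\qquad\tfrac12,\qquad\lambda w_l\ge w_p,\qquad\lambda v_l/2\ge\tfrac14.$$
Hence $\Gamma\gtrsim\tau^p$, and $h=p/(p+q)$. ∎

## D Proofs Omitted from Section 5

**Proof of Theorem 4(a).** The binary relative entropy satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. So Chernoff's bound gives $\Pr(|\sqrt{\hat p}-\sqrt p|\ge a)\le2e^{-ta^2}$ for the mean $\hat p$ of $t$ Bernoulli$(p)$ draws. A union bound over coordinates yields
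$$\Pr(y^\star\notin W_j)\le\delta2^{j-J-1}.$$
With probability at least $1-\delta$, every $W_j$ thus contains $y^\star$, and every strategy played is safe.

On this event $W_j\subseteq W(y^\star,2\epsilon_j)$. The strategy $x$ of epoch $j$ therefore satisfies
$$x^\top Uy^\star\ge V_{W_j}(\hat y_j)-2\epsilon_j\ge V_{W_j}(y^\star)-4\epsilon_j\ge V(y^\star)-\phi(2\epsilon_j)-4\epsilon_j.$$
The regret of a round is also at most $2$, so it is $\lesssim\epsilon_j^h$. Summing over epochs,
$$R^T\lesssim1+\sum_{j=0}^J2^{j(1-h/2)}(J-j+1)^{h/2}\lesssim T^{1-h/2}.\qquad∎$$

For the lower bounds, fix $\kappa>0$ with $(m+1)\delta+m\kappa<1$.

**Lemma 7.** *Let $\rho>\mathfrak R_T$ and $y^1,\dots,y^m\in W(y^0,\kappa/\sqrt T)$. There is one strategy $\bar x$ that, for every $s=0,\dots,m$, is safe against $y^s$ and has $\bar x^\top Uy^s\ge V(y^s)-\rho/T$.*

*Proof.* Take an algorithm that guarantees $\rho$. With $H=H(y^0,y^s)$, the total variation distance between $T$ draws from $y^0$ and $T$ draws from $y^s$ is at most
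$$\sqrt{1-(1-H^2/2)^{2T}}\le\sqrt T\,H\le\kappa.$$
Under $y^0$, the sequence $(x^1,\dots,x^T)$ therefore fails the guarantee for $y^s$ with probability at most $\delta+\kappa$. It fails the guarantee for $y^0$ with probability at most $\delta$. So some sequence meets all $m+1$ guarantees. Let $\bar x$ be its average. ∎

**Proof of Theorem 4(b).** The strategy $\bar x$ is feasible in (1), so $V(y^0)-V(y^0;y^1,\dots,y^m)\le\rho/T$. By Lemma 1, every game satisfies
$$\mathfrak R_T\ge T\phi(\kappa/\sqrt T). \tag{7}$$
If $h<1$, the right side is $\gtrsim T^{1-h/2}$. ∎

**Proof of Theorem 4(c).** Suppose that $\liminf_T\mathfrak R_T/\sqrt T=0$. By (7) and (S2), $\phi(\epsilon)=o(\epsilon)$. Since $V(y')\ge V(y)-\phi(\epsilon)-2\epsilon$ for $y'\in W(y,\epsilon)$, the function $V$ is continuous.

For $S\subseteq\{1,2\}$, let $X_S=\{x\in\mathcal X:x^\top B_s=0\ \forall s\in S\}$. Let $F$ be the finite set of vertices of these polytopes.

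*Step 1: for each interior $y$, some optimal safe strategy maximizes $x^\top Uy$ over some $X_S$.* Constants in this step may depend on $y$. The points $(1-\epsilon)y+\epsilon e_k$ are within distance $O(\epsilon)$ of $y$. So some $x_\epsilon$ is safe against $y$ and all these points, and has payoff $V(y)-o(\epsilon)$.

Let $\lambda$ be an optimal multiplier at $y$, with support $S$. Then
$$x^\top Uy-\sum_s\lambda_s\,x^\top B_sy\le V(y)\quad\text{for all }x\in\mathcal X. \tag{8}$$
Hence $x_\epsilon^\top B_sy=o(\epsilon)$ for $s\in S$. Safety at the perturbed points now gives $x_\epsilon^\top B_se_k\le o(1)$ for all $k$.

A limit point $x$ of the $x_\epsilon$ is safe and optimal at $y$. For $s\in S$ it has $x^\top B_s\le0$ and $x^\top B_sy=0$. As $y$ is interior, $x\in X_S$. By (8), it maximizes the payoff there.

*Step 2: $V$ is linear.* By Step 1, on the interior $V$ is a continuous selection from the finitely many functions $y\mapsto v^\top Uy$ with $v\in F$. So it is piecewise affine on every interior segment. A kink at $y$ in direction $w$ would give
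$$|V(y+tw)-2V(y)+V(y-tw)|=Kt$$
for some $K>0$ and all small $t>0$.

Apply Lemma 7 to these three points, with $t$ a small constant multiple of $T^{-1/2}$. At each of them, $V$ exceeds the linear payoff of $\bar x$ by an amount in $[0,\rho/T]$. So $Kt\le2\rho/T$, which gives $\mathfrak R_T=\Omega(\sqrt T)$, a contradiction. Thus $V(y)=a^\top y$ on the simplex, for some vector $a$.

*Step 3: the regret is bounded.* Put $X^a=\{x\in\mathcal X:U^\top x=a\}$. Consider an interior $y$ with $v^\top Uy\ne a^\top y$ for every $v\in F\setminus X^a$. Such points are dense. At such a point, the strategy of Step 1 is a mixture of vertices with payoff $a^\top y$, so it belongs to $X^a$.

By compactness, $X^a$ contains a safe strategy against every $y$. Applying the minimax theorem to each side of the interval gives $x^+,x^-\in X^a$ with $(x^+)^\top B_1\le0$ and $(x^-)^\top B_2\le0$.

Now play $x^0$ for a constant number of rounds, enough that the ball $W$ of radius $\epsilon_0$ around the empirical distribution contains $y^\star$ with probability at least $1-\delta$. By Lemma 2, the segment $[x^+,x^-]\subseteq X^a$ meets $\mathcal X(W)$. Play a point of this intersection in all remaining rounds. When $y^\star\in W$, it is safe and incurs no regret. Hence $\mathfrak R_T=O(1)$. ∎

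## E Applications

**The guarantee stated for BAN-SOLO.** Adding $1$ to every cost of $G_2$ gives the equivalent game
$$U=\begin{pmatrix}0&0&0\\0&0&-1\\-1&-1&-1\end{pmatrix},\qquad C=\begin{pmatrix}2&0&1\\1&1&1\\1&1&0\end{pmatrix},\qquad[\alpha,\beta]=[-1,1].$$
In the notation of Bernasconi et al. [2022], it has $\psi=1$, $R\le\sqrt2$ and $D\le1$ for every opponent. Their Theorem 3, applied to normal-form games as in their Appendix E, would give regret $\tilde O(\sqrt T)$ uniformly over opponents. By our Theorems 3 and 4, the minimax safe regret is $\Theta(T^{3/4})$.

Their statement therefore needs a further hypothesis. The polar-set argument behind it requires the strategy set to contain the origin, which a simplex does not. One sufficient replacement is a strategy whose costs lie strictly inside their intervals against every opponent. Giving it weight $O(\epsilon)$ certifies any safe strategy on a ball of radius $\epsilon$, so $h=1$ and Theorem 4(a) gives $O(\sqrt T)$.

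**Strict feasibility without a uniform margin.** In $G_n$ with $n\ge2$, the first hedge is safe against every opponent and strictly safe against every fully mixed one. The pairs of opponents constructed in Appendix C are fully mixed, and Lemma 7 uses the algorithm's guarantee only at those points. So the minimax rate remains $\Theta(T^{1/2+1/(2n)})$ when the agent is promised a fully mixed opponent, and hence knows a strictly safe action from the start.
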